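# On the Length of Witnessing Paths for Finitely Entailed Queries in Description Logics

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a union of conjunctive queries with transitive closure holds in every finite model of a knowledge base. We ask how long the paths witnessing its transitive atoms must be, in the worst case, in models with at most $n$ elements. For $\mathcal{ALCOI}$ with transitive closure, and for $\mathcal{ALCOQ}$ with transitive closure outside number restrictions, we show that there are only three possibilities: the length is bounded, or $\Theta(\log n)$, or $n^{\Theta(1)}$. Deciding which case holds is 2ExpTime-complete. The trichotomy needs closure to be applied to single roles: with the closure of a union of two roles, the rate $\Theta(\log^2 n/\log\log n)$ occurs already over $\mathcal{ALC}$.

## 1 Introduction

A query with transitive closure can hold in all finite models of a knowledge base (KB) and still fail in an infinite one. If every element has an $r$-successor, then every finite model contains an $r$-cycle. If every element has $r$-successors of two kinds, then every finite model contains two paths that split and meet again. These consequences of finiteness differ in an important way. In a model with $n$ elements, the shortest cycle may have length $n$, but two paths must meet within $O(\log n)$ steps. An evaluation procedure that cuts off recursion at logarithmic depth always finds the second query and can miss the first.

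Earlier work on finite entailment in description logics asks only whether a match must exist. Gogacz et al. (2020) showed that this problem is 2ExpTime-complete for unions of conjunctive queries with transitive closure ($\mathcal{UCQ}^+$s) over $\mathcal{ALCOI}^+$ and $\mathcal{ALCOQ}^+$. Gutiérrez-Basulto et al. (2022) obtained the same bound for unions of conjunctive regular path queries over $\mathcal{ALC}$, while Rudolph (2016) proved undecidability for two-way regular path queries over $\mathcal{ALCOIF}$. The gap between finite and unrestricted models has also been studied through finite controllability (Figueira, Figueira, and Pin Baque 2020) and partially finite models (Gogacz et al. 2026). The closest quantitative problem is boundedness, which asks whether recursion can be cut off at a constant depth. It is decidable for conjunctive regular path queries without ontologies (Barceló, Figueira, and Romero 2019) and for guarded fixpoint logics (Benedikt et al. 2015). To our knowledge, the rate at which the required depth grows over the finite models of a KB has not been considered.

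Our question comes from a device in the proofs of Gogacz et al. (2020). To make counter-models finite, they replace a query $Q$ by the local query $Q^{(\ell)}$, in which transitive atoms follow paths of length at most $\ell$. We ask how large $\ell$ must be for $Q^{(\ell)}$ to hold in all models of size at most $n$.

We show that, for a finitely entailed $\mathcal{UCQ}^+$, the answer is bounded, logarithmic, or polynomial, and that the case can be determined in doubly exponential time. Thus, if paths of length $n^{o(1)}$ always suffice, so do paths of length $O(\log n)$. If paths of length $o(\log n)$ suffice, so do paths of constant length. The result covers all of $\mathcal{ALCOI}^+$, and $\mathcal{ALCOQ}^+$ without number restrictions over closures of roles. It fails for regular path queries, and it fails after adding role inclusions.

The proof shows that a counter-model for $Q^{(\ell)}$ of size $2^{o(\ell)}$ must allow branches to merge, and that one merge of the right kind can be reused to build counter-models of polynomial size. We summarize partial matches by types, following Gogacz et al. (2020). We fold trees by remembering recent history, as in de Bruijn graphs and coloured blocking (Gogacz, Ibáñez-García, and Murlak 2018). Separating forward from backward witnesses follows an idea of Gutiérrez-Basulto et al. (2024), and our treatment of eventualities resembles pumping for distance automata (Hashiguchi 1982). The merge is found by a random walk, in the spirit of Avez's (1974) theorem on groups of subexponential growth.

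## 2 Preliminaries

### 2.1 Description Logics

A *role* is a role name $r$ or its inverse $r^-$, and $s^*$ is the reflexive-transitive closure of the role $s$. Concepts of $\mathcal{ALCOI}^+$ are built from concept names and nominals $\{a\}$ using Boolean connectives, $\exists s.C$, and $\exists s^*.C$. The logic $\mathcal{ALCOQ}^+_\exists$ has no inverses, but adds $({\leq}j\ r.C)$ and $({\geq}j\ r.C)$ for role names $r$, with $j$ in binary. A KB consists of concept inclusions (CIs) and a nonempty set of assertions $A(a)$, $r(a,b)$, $r^*(a,b)$. The semantics is the usual one, with standard names.

### 2.2 Queries and Stretch

A $\mathcal{CQ}^+$ is a Boolean conjunctive query with atoms $A(x)$, $x=y$, $r(x,y)$, and $r^*(x,y)$ over variables and individuals. A $\mathcal{UCQ}^+$ is a finite union of these. We assume that queries use only symbols of the KB. We write $\mathcal K\models_{\mathsf{fin}}Q$ if all finite models of $\mathcal K$ satisfy $Q$.

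The *stretch* of $Q$ in $\mathcal I$ is the least $\ell$ such that $\mathcal I\models Q^{(\ell)}$; that is, some match witnesses every transitive atom by a path of length at most $\ell$. It is $\infty$ if there is no match. We let
$$f_{\mathcal K,Q}(n)=\max\{\text{stretch of }Q\text{ in }\mathcal I \mid \mathcal I\models\mathcal K,\ |\Delta^{\mathcal I}|\leq n\},$$
with $\max\emptyset=0$. Note that $\mathcal K\models_{\mathsf{fin}}Q$ iff $f_{\mathcal K,Q}(n)<n$ for all $n\geq1$.

### 2.3 Graphs and Matches

In a *graph*, vertices carry sets of concept names, and each directed edge has a role and is either *short* or *long*. A $\mathcal{CQ}^+$ without equalities and individuals is a graph whose long edges are its transitive atoms. Connected means weakly connected.

A *match* of one graph in another maps vertices to vertices, preserving concept names. It maps short $r$-edges to short $r$-edges, and long $r$-edges to directed, possibly empty, paths of $r$-edges of either kind. It is an *$\ell$-match* if all these paths have length at most $\ell$. Matches compose. For a rooted graph, a match *at $v$* is one that sends the root to $v$.

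### 2.4 Normal Form

We turn assertions into CIs using nominals, name subconcepts, and replace $\forall s^*.B$ by a fresh $B'$ with $B'\sqsubseteq B$ and $B'\sqsubseteq\forall s.B'$. This does not change $f_{\mathcal K,Q}$. All CIs then have one of the forms
$$\textstyle\bigsqcap_i A_i\sqsubseteq\bigsqcup_j B_j,\quad A\sqsubseteq\forall s.B,\quad A\sqsubseteq({\geq}j\ s.B),\quad A\sqsubseteq({\leq}j\ r.B),\quad A\sqsubseteq\exists s^*.B,$$
where $A,A_i,B,B_j$ are concept names or nominals. At-most restrictions occur only in KBs without inverses.

## 3 Plan of Attack

We prove three theorems.

**Theorem 1.** *Let $\mathcal K$ be an $\mathcal{ALCOI}^+$ or $\mathcal{ALCOQ}^+_\exists$ KB and $Q$ a $\mathcal{UCQ}^+$ with $\mathcal K\models_{\mathsf{fin}}Q$. Exactly one of the following holds:*

1. *$f_{\mathcal K,Q}(n)=O(1)$;*
2. *$f_{\mathcal K,Q}(n)=\Theta(\log n)$;*
3. *for some $\varepsilon>0$ and all large $n$, $\;n^\varepsilon\leq f_{\mathcal K,Q}(n)<n$.*

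Equivalently, as $\ell$ grows, the smallest finite counter-model for $Q^{(\ell)}$ ceases to exist, has size $2^{\Theta(\ell)}$, or has size $\ell^{\Theta(1)}$.

**Theorem 2.** *For either logic and each of the three cases, it is 2ExpTime-complete to decide whether given $\mathcal K$ and $Q$ with $\mathcal K\models_{\mathsf{fin}}Q$ fall under this case.*

The premise $\mathcal K\models_{\mathsf{fin}}Q$ can itself be tested in 2ExpTime (Gogacz et al. 2020, Theorem 1).

**Theorem 3.** *The following rates of $f_{\mathcal K,Q}$ occur with $\mathcal K$ in $\mathcal{ALC}$:*

1. *$\Theta(\log n)$, and $\Theta(n^{1/k})$ for every $k\geq1$, with $Q$ a $\mathcal{UCQ}^+$;*
2. *$\Theta(\log^2n/\log\log n)$, with $Q$ a conjunctive query that may also use atoms $(r\cup s)^*(x,y)$.*

The proof of Theorem 1 has four steps.

**I.** In Section 4 we replace KBs with *schemes*, whose models are graphs in which each vertex has a prescribed list of successors.

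**II.** In Section 5 we define two decidable kinds of certificates, *viable* and *thin* sets of types.

**III.** In Section 6 we turn viable sets into counter-models for $Q^{(\ell)}$ of size $2^{O(\ell)}$, and thin sets into ones of size $\ell^{O(1)}$.

**IV.** In Section 7 we start from a counter-model for $Q^{(\ell)}$ of size $n$. We extract a viable set if $\ell$ exceeds a constant, and a thin set if $\ell$ exceeds a constant multiple of $\log n$.

Section 8 proves Theorem 3, and Section 9 combines the results.

## 4 Eliminating Nominals, Inverses, and Counting

**Definition 1 (scheme).** A *scheme* has a finite set of *labels*, a nonempty subset of *initial* labels, and *eventualities* $1,\dots,E$ with $E\geq1$. Each label has a set of concept names, a role, and a finite set of *ports*. Each port has a role and a set of *allowed* labels, which are non-initial and have the same role as the port. For each eventuality $e$, a label may *designate* one of its ports; the label is then *$e$-pending*.

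A *realization* is a finite graph with short edges whose vertices have labels and carry the concept names of these labels. Each vertex has exactly one outgoing edge per port, with the role of the port, leading to a vertex with an allowed label. Each initial label occurs exactly once, and for no $e$ is there a cycle of $e$-designated edges.

A port or an edge is *switching* if its role differs from the role of the label it leaves. All edges entering a vertex have the role of that vertex. Hence, in a directed path over a single role, only the first edge can be switching.

An *instance* is a scheme together with a set $P$ of connected graphs, each with at most $m$ vertices and at most $m$ edges, where $m\geq1$. A realization is *$\ell$-free* if no member of $P$ has an $\ell$-match in it.

**Proposition 1.** *Given $\mathcal K$ in either logic and a $\mathcal{UCQ}^+$ $Q$, one can compute in doubly exponential time a family of instances and a constant $c$ such that, for all $\ell\geq1$:*

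1. *if $\mathcal K$ has a model of size $n$ that does not satisfy $Q^{(c\ell)}$, then some instance has an $\ell$-free realization of size at most $cn$;*
2. *if some instance has an $\ell$-free realization of size $n$, then $\mathcal K$ has a model of size $n$ that does not satisfy $Q^{(\ell)}$.*

*In each instance, $m$ and the numbers of concept names, roles, and eventualities are polynomial, and the number of ports of a label is at most exponential.*

*Proof.* Let $N$ be the set of individuals. The roles of our schemes are the role names of $\mathcal K$, their inverses if $\mathcal K$ uses any, and a dummy role for initial labels. A scheme treats these as unrelated symbols. The eventualities are the concepts $\exists s^*.B$ of $\mathcal K$, plus a dummy one. Ports are pairs $(s,i)$ with $1\leq i\leq k_0$, where $k_0$ is the number of eventualities plus the sum of the numbers in at-least restrictions.

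*The schemes.* A *record* consists of:

- an *entry*, which is a port or an individual;
- a set $u$ of concept names and nominals, containing $\{a\}$ iff the entry is $a$;
- a set of *links* $(s,a)$ with $a\in N$;
- a set of ports, each with an announced set of concept names;
- for some eventualities $\exists s^*.B$, a *rank* in $\{0,\dots,|N|\}$ and, unless $B\in u$, an *exit*, which is one of the record's ports or links with role $s$.

Fix a record $\alpha_a$ with entry $a$ for each $a\in N$. The *$s$-neighbours* of a record are its $s$-ports, with their announced sets, and its links $(s,a)$, with the sets $u$ of the records $\alpha_a$. A record is *valid* if:

- $u$ satisfies the Boolean CIs;
- its neighbours satisfy the universal and number restrictions required by $u$;
- $B\in u$ whenever an $s$-neighbour has $A$ and $\mathcal K$ contains $A\sqsubseteq\forall s^-.B$;
- each eventuality required by $u$ has a rank;
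- if the exit for $e$ is a link $(s,a)$, then $\alpha_a$ has a strictly smaller rank for $e$.

Each choice of valid records $\alpha_a$ gives a scheme. Its initial labels are the $\alpha_a$. Its other labels are the valid records whose entry is a port, and they have the role of that port. The concept names of a label are the members of $u$ and a fresh name $L_{s,a}$ for each link. A port allows the labels that have this port as entry, have the announced set, and have a rank no larger than the current one for each eventuality exiting through the port. Exits that are ports are designated.

*From realizations to models.* A realization $G$ defines an interpretation $\mathcal I_G$ on its vertices. The vertex labelled $\alpha_a$ is $a$, and every $s$-edge and $s$-link is read as a pair in $s$. Different ports lead to different elements outside $N$, so at-least restrictions hold. Without inverses, ports and links give all successors of an element, so at-most restrictions hold. Universal restrictions are checked in both directions by validity. Following the exits for $\exists s^*.B$ never increases the rank, decreases it at each link, and cannot cycle through ports alone, so it ends in $B$. Hence $\mathcal I_G\models\mathcal K$.

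*From models to realizations.* Let $\mathcal I$ be a finite model of $\mathcal K$. Each element selects witnesses for its at-least restrictions. For each eventuality it satisfies, it also selects the next element on a shortest witnessing path, if this path is nonempty. Selected individuals become links, and the other selected elements are numbered as ports. The rank is the number of individuals visited later on the selected path. Take one copy of each individual, and one copy of every other element per possible entry. This gives a realization $G$ of one of the schemes, of size linear in $|\Delta^{\mathcal I}|$, with a homomorphism from $\mathcal I_G$ to $\mathcal I$.

*The queries.* Replace individuals in $Q$ by variables carrying nominals, and eliminate equalities. An $r$-edge of $\mathcal I_G$ from $x$ to $y$ comes from an edge $r(x,y)$ or $r^-(y,x)$ of $G$, or from a link. The last case is expressed by
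$$\textstyle\bigvee_{a\in N}\big(L_{r,a}(x)\wedge\{a\}(y)\big)\vee\big(\{a\}(x)\wedge L_{r^-,a}(y)\big).$$
No vertex of $G$ is entered by both an $r$-edge and an $r^-$-edge. So an $r$-path of $\mathcal I_G$ without links first goes against $r^-$-edges of $G$ and then along $r$-edges. Such a *segment* is expressed by $\exists z\,(r^-)^*(z,x)\wedge r^*(z,y)$. A shortest $r$-path uses at most $2|N|$ links, so $r^*(x,y)$ is a disjunction of chains of at most $2|N|+1$ segments joined by links.

Substituting these formulas gives a union $Q'$ of exponentially many queries of polynomial size. If $\mathcal I_G\models Q^{(\ell)}$, then $Q'$ has an $\ell$-match in $G$. This in turn implies $\mathcal I_G\models Q^{(c\ell)}$ for a suitable $c$. Finally, $Q'$ has no $\ell$-match iff one can choose from each of its members a connected component with no $\ell$-match. We pair every scheme with every choice $P$ of components. ∎

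In Sections 5–7 we fix an instance. Constants hidden in $O(\cdot)$ depend on it.

## 5 Certifying Small Counter-Models

### 5.1 Types

We use one additional concept name, called the *mark*. It will later mean "this vertex can reach the merging point".

A *pattern* is a connected graph with a root and at most $m$ other vertices, whose root has no concept names and no incoming edges. We identify isomorphic patterns and drop duplicate edges, so there are finitely many patterns.

**Definition 2 (type).** A *type* $\tau$ consists of a label, a bit saying whether $\tau$ is *marked*, and a set of patterns. Its *bouquet* $[\tau]$ is obtained by gluing these patterns at their roots and giving the root the concept names of the label, and the mark if $\tau$ is marked. We require that:

- (T1) every pattern that matches at the root of $[\tau]$ belongs to $\tau$;
- (T2) no member of $P$ matches in $[\tau]$.

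A type is *plain* if the mark occurs nowhere in it. Removing the mark and all patterns that use it turns $\tau$ into a plain type $\tau^\circ$. Let $k\geq2$ bound the number of ports of a label, and let $T$ exceed both the number of types and the number of patterns.

For $q\in P$, a vertex $x$ of $q$, and a role $r$, let $q_{r,x}$ be the pattern obtained by adding to $q$ a root with a long $r$-edge to $x$. By (T2), no type contains $q_{r,x}$.

**Lemma 1 (cutting).** *Let $1\leq\ell\leq\infty$ and let $G_0,G_1$ be graphs sharing only a vertex $v$, which has no incoming edges in $G_1$. Suppose that every pattern with an $\ell$-match at $v$ in $G_1$ belongs to the type $\sigma$. Consider an $\ell$-match of a connected graph $p$ in $G_0\cup G_1$ that sends some vertex to $G_0$ and at most $m$ vertices outside $G_0$. Then $p$ has an $\ell$-match in $G_0$ with $[\sigma]$ attached at $v$, which agrees with the given match on the vertices sent to $G_0$.*

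*Proof.* Let $V$ be the set of vertices sent outside $G_0$. No edge of $p$ leaves $V$, and each edge entering $V$ is matched by a path through $v$. Restrict $p$ to $V$, add a root, and let the entering edges start at this root. The resulting pattern has an $\ell$-match at $v$ in $G_1$, so it belongs to $\sigma$. Send $V$ to its copy in $[\sigma]$. In each entering path, the nonempty part after $v$ is replaced by a single edge. ∎

A *transition* consists of a type $\tau$ and, for each port $i$ of its label, a *successor* type $\sigma_i$ whose label is allowed by $i$. It must satisfy the following condition. Join the root of $[\tau]$ by the port edges to the roots of disjoint bouquets $[\sigma_i]$. Then every pattern matching at the root of this graph belongs to $\tau$. A transition remains one if successors are replaced by smaller types with the same labels, for instance $\sigma_i$ by $\sigma_i^\circ$.

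A *run* $R$ is a possibly infinite tree of types in which each non-leaf forms a transition with its children. The graph $\widehat R$ is obtained by attaching to every node the bouquet of its type.

**Lemma 2.** *Every pattern matching at the root of $\widehat R$ belongs to the type of the root. No member of $P$ matches in $\widehat R$.*

*Proof.* Matches are finite, so we may assume that $R$ is finite and use induction on its height. For a single node, use (T1) and (T2). Otherwise, Lemma 1 replaces the subtree of each child by its bouquet, and the first claim follows from the definition of a transition.

A match of $q\in P$ that avoids the root lies in the root's bouquet or in the subtree of one child, and both are excluded. If it uses the root, which has no incoming edges, then it sends some vertex $x$ there. Then $q_{r,x}$ matches at the root for any role $r$, contradicting the first claim. ∎

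### 5.2 Viable and Thin Sets

Let $W$ be a set of plain types. We call it *complete* if it contains a type with each initial label.

Fix an eventuality $e$. A *letter* consists of an $e$-pending label and a type from $W$ for each of its ports except the $e$-designated one. For $\sigma,\sigma'\in W$ and a letter $a$, there is a *step* $\sigma\xrightarrow{a}\sigma'$ if $\sigma$ has the label of $a$ and forms a transition with the types listed in $a$ and with $\sigma'$ at the designated port. There is a *jump* from $\sigma$ to $\sigma'$ if $\sigma\xrightarrow{w}\sigma$ and $\sigma'\xrightarrow{w}\sigma'$ for one and the same nonempty word $w$.

**Definition 3 (viability).** The set $W$ is *viable* if every $\tau\in W$:

- (V1) has a transition with all successors in $W$;
- (V2) for each $e$, can reach a type that is not $e$-pending by steps and jumps for $e$.

Thinness requires a way to merge branches. For a type $\tau$ whose label has role $r$, let $\pi(\tau)$ be the set of patterns in $\tau$ that do not use the mark and in which all edges leaving the root are long $r$-edges. Build the graph $\tau^\sharp$ from $[\tau]$ as follows: add a vertex $z$, add a long $r$-edge from each marked vertex to $z$, and attach all patterns of $\pi(\tau)$ at $z$. We call $\tau$ *absorbing* if every pattern matching at the root of $\tau^\sharp$ belongs to $\tau$. Intuitively, nothing new is matched when all marked branches meet and the behaviour of $\tau$ starts again from the meeting point.

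Given $Z\subseteq W$, a successor $\sigma$ in a transition is *settled* if $\sigma^\circ\in Z$, or if $\sigma^\circ\in W$ and its port is switching.

**Definition 4 (thinness).** Let $\mathsf{thin}(W)$ be the least set $Z\subseteq W$ closed under the following rules.

- (R1) If $\tau\in W$ has a transition with all successors settled, then $\tau\in Z$.
- (R2) Let $X$ be a set of marked types with $\sigma^\circ\in W$ for all $\sigma\in X$. Suppose that each member of $X$ has a transition in which every unsettled successor is in $X$ and is at a non-switching port. Then $\tau^\circ\in Z$ for every absorbing $\tau\in X$.

The set $W$ is *thin* if it is viable and $\mathsf{thin}(W)=W$.

**Proposition 2.** *For the instances of Proposition 1, the existence of a complete viable set, and of a complete thin set, can be decided in time doubly exponential in the size of $\mathcal K$ and $Q$.*

*Proof.* There are exponentially many patterns, so $T$ and the number $T^{k+1}$ of candidate transitions are doubly exponential. Types, transitions, and absorbing types are recognized by trying all maps from patterns to the relevant graphs. Jumps are found by reachability in the product of the step relation with itself. For given $W$ and $Z$, the largest $X$ in (R2) is computed by repeatedly deleting types without a suitable transition. This lets us compute $\mathsf{thin}(W)$. All conditions are monotone in $W$, so the largest viable set and the largest thin set are also computed by repeated deletion. It remains to test whether they are complete. ∎

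## 6 Building Small Counter-Models

**Proposition 3.** *If there is a complete viable set, then there are $\ell$-free realizations of size $2^{O(\ell)}$ for all $\ell$. If there is a complete thin set, then there are ones of size $\ell^{O(1)}$.*

### 6.1 Pieces

A *piece* is a finite acyclic graph with labelled vertices, all reachable from its root. Some non-root vertices are *stubs*. A stub has exactly one incoming edge, no outgoing edges, and is assigned a plain type with its label. Every other vertex has outgoing edges as in a realization. For a piece $D$, the graph $\widehat D$ is obtained by attaching to each stub the bouquet of its type. We say that $D$:

- is *over $W$* if all its stubs have types in $W$;
- is *$\ell$-deep* if each path from the root to a stub contains a switching edge or has length at least $\ell$;
- is *$\ell$-sound for $\tau$* if its root has the label of $\tau$, every pattern with an $\ell$-match at the root of $\widehat D$ belongs to $\tau$, and no member of $P$ has an $\ell$-match in $\widehat D$.

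**Lemma 3.** *Substituting a piece that is $\ell$-sound for $\sigma$ for a stub of type $\sigma$ preserves $\ell$-soundness.*

*Proof.* No member of $P$ has an $\ell$-match lying entirely in the substituted piece and its bouquets. Every other $\ell$-match under consideration transfers to the original piece by Lemma 1. ∎

### 6.2 Meeting Eventualities

**Lemma 4.** *Let $W$ be viable and let $\tau\in W$ be $e$-pending. There is a piece over $W$ with $O(\ell)$ edges, $\ell$-sound for $\tau$, in which the $e$-designated edges lead from the root to a stub that is not $e$-pending.*

*Proof.* Take the steps and jumps given by (V2). Write down the letter of each step and, for each jump with word $w$, the *block* $w^{m\ell+1}$. The resulting word defines a path of designated edges, the *spine*, with stubs attached as its letters specify. The last vertex of the spine is a stub with the final type. This is our piece $D$.

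Call a *section* the part of the spine from the beginning of one block to the end of the next. The first section starts at the root and the last one ends at the final stub. Each section, with its side stubs, can be typed as a run. On its opening block we use the loop on the target of that jump, and on its closing block the loop on the source of that jump. The run on the first section starts with $\tau$.

Consecutive sections overlap in a block, so any $m\ell+1$ consecutive spine edges lie in one section. An $\ell$-match of a connected graph with at most $m+1$ vertices stays within at most $m\ell+1$ consecutive spine vertices and their attached stubs and bouquets. It is therefore a match in $\widehat R$ for the run $R$ of one section. For matches at the root, this can be taken to be the first section. Lemma 2 gives soundness. ∎

### 6.3 Merging Branches

**Lemma 5.** *Let $W$ be viable. Every type in $W$ has an $\ell$-sound, $\ell$-deep piece over $W$ with $2^{O(\ell)}$ edges. Every type in $\mathsf{thin}(W)$ has one with $\ell^{O(1)}$ edges.*

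*Proof.* For the first claim, use (V1) to build a run of depth $\ell$, make the nodes at depth $\ell$ stubs, and apply Lemma 2.

For the second claim, we use induction on the order in which types enter $\mathsf{thin}(W)$. It suffices to find an $\ell$-sound piece over $W$ with $O(\ell)$ edges in which each stub is entered by a switching edge, or lies at distance $\ell$ from the root, or has a type that entered earlier. We can then substitute deep pieces for the stubs of the last kind, using Lemma 3. The degree of the polynomial grows by one at each of at most $T$ stages.

For (R1), take the given transition, with each successor $\sigma$ turned into a stub of type $\sigma^\circ$.

For (R2), let $\tau\in X$ be absorbing and let $r$ be its role. Fix a suitable transition for each member of $X$, and call the ports with unsettled successors *inner*. Unfolding these transitions from $\tau$ along inner ports gives a run $R$. Its *inner nodes* are those reached from the root through inner ports only, including the root itself. They have marked types and role $r$. All other nodes are leaves.

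*The piece.* To each inner node at depth $j<\ell$ assign the triple $(j,\sigma,w)$, where $w$ lists the last $\min(j,m)$ ports leading to the node, and $\sigma$ is the type of the ancestor at which $w$ starts. The triple determines the type of the node and the triples of its inner children. Let these triples be the *inner vertices* of a piece $D$, with the induced edges. All remaining ports, including all ports at depth $\ell-1$, lead to fresh stubs, typed with the plain versions of the corresponding successors. There are at most $\ell Tk^m$ inner vertices, and the stubs are as required.

Give depth $j$ to the vertex $(j,\sigma,w)$ and to all stubs and bouquets hanging from it. Only edges between inner vertices change depth. They are $r$-edges, and they increase it by one.

*Bands map to the run.* For each type $\sigma$ of an inner node, choose an inner node $u_\sigma$ of this type, with $u_\tau$ the root of $R$. Suppose that $0\leq b-a\leq m$. An inner vertex at depth $j\in[a,b]$ determines the type $\sigma$ at depth $a$ and the word $w'$ of the last $j-a$ ports. Send it to the node reached from $u_\sigma$ by $w'$. This extends to stubs and bouquets, and gives a match in $\widehat R$ of the whole part of $\widehat D$ with depths in $[a,b]$. Inner vertices go to inner nodes. If $a=0$, the root goes to the root.

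*Soundness.* We show that every pattern $p$ matching at the root of $\widehat D$ belongs to $\tau$, by induction on its number of vertices. Such a pattern does not use the mark, so it then belongs to $\tau^\circ$. If $p$ has only the root, use (T1).

Otherwise, let $a_0$ be the least depth of a non-root vertex of $p$ under the match. Let $[a_0,b]$ be the longest interval all of whose depths are occupied by non-root vertices. Split the non-root vertices into the nonempty set $U$ of those at depth at most $b$ and the set $V$ of the others. The vertices of $V$ have depth at least $b+2$. Hence no edge leaves $V$, and each edge entering $V$ is a long $r$-edge whose source is matched to an inner vertex.

Let $p_V$ be the pattern on $V$ in which all edges entering $V$ start at the root. All inner vertices are $r$-reachable from the root, so $p_V$ matches at the root of $\widehat D$. By induction $p_V\in\tau$, and so $p_V\in\pi(\tau)$.

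Let $p_U$ be obtained from $p$ by deleting $V$, marking each vertex of $U$ that had an edge into $V$, and adding a long $r$-edge from the root to each marked vertex. This is a pattern, and we claim that it matches at the root of $\widehat R$.

- If $a_0\leq1$, then $b\leq m$, and we apply the map for the band $[0,b]$.
- If $a_0\geq2$, we apply the map for $[a_0,b]$ to $U$. In this case every edge from the root to $U$ is a long $r$-edge whose path passes through an inner vertex at depth $a_0$. The image of that vertex is $r$-reachable from the root of $R$, so the edge is still matched.

In both cases the marked vertices go to inner nodes, which are marked and $r$-reachable from the root. This proves the claim, and Lemma 2 gives $p_U\in\tau$.

Now $p$ matches at the root of $\tau^\sharp$. Send $U$ to the copy of $p_U$ in $[\tau]$, send $V$ to the copy of $p_V$ attached at $z$, and route the edges entering $V$ through $z$. As $\tau$ is absorbing, $p\in\tau$.

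Finally, suppose that $q\in P$ matches in $\widehat D$. If some vertex $x$ goes to an inner vertex, then $q_{r,x}$ matches at the root and so belongs to $\tau$. Otherwise the match lies in the bouquet of one stub. Both contradict (T2). ∎

### 6.4 Folding Pieces into a Realization

A piece *fulfils* $e$ if the maximal path of $e$-designated edges from its root ends at a vertex that is not a stub.

**Lemma 6.** *Let $W$ be complete. Suppose that for each $\tau\in W$ and each eventuality $e$ there is a piece $D_{\tau,e}$ over $W$, with fewer than $b$ edges, that is $\ell$-deep, $\ell$-sound for $\tau$, and fulfils $e$. Then there is an $\ell$-free realization of size $O(b^{m+1})$.*

*Proof.* Take the disjoint union of these pieces. In $D_{\tau,e}$, redirect each edge entering a stub of type $\sigma$ to the root of $D_{\sigma,e+1}$, counting modulo $E$, and delete the stubs. Call the resulting graph $J$, and call the redirected edges *crossings*.

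Every cycle in $J$ uses crossings, so for each $e$ it passes through the root of some $D_{\sigma,e}$. That piece fulfils $e$, so no cycle consists of $e$-designated edges. Moreover, a path over a single role has no switching edges after a crossing. By deepness, such a path of length at most $\ell$ contains at most one crossing.

Let $C$ consist of the crossings and a dummy symbol. Define $J'$ on the triples $(x,h,c)$, where $x$ is a vertex of $J$, $h\in C^m$, and $c\in\mathbb Z_{m+1}$. Labels and edges are lifted from $J$. A crossing appends itself to $h$, drops the first symbol of $h$, and increments $c$. Other edges leave $h$ and $c$ unchanged. Vertices with initial labels have no incoming edges, so we can delete all but one for each initial label. The result is a realization of size $O(b^{m+1})$.

Suppose that $q\in P$ has an $\ell$-match in $J'$. The match uses at most $m$ crossings, so one of the $m+1$ increments of the counter is unused. Rename the counter values so that the unused increment is from $m$ to $0$. Now map $(x,h,c)$ to the pair consisting of $x$ and the last $c$ symbols of $h$. This gives an $\ell$-match in the graph $J^*$ on the pairs $(x,h)$ with $h\in C^*$, where crossings append themselves to $h$ and nothing is dropped.

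In $J^*$, each copy of a piece has at most one incoming crossing, and it comes from a copy with a shorter word. So each component of $J^*$ is a tree of pieces substituted for stubs. As $q$ is connected, the match lies in a piece obtained by finitely many substitutions. This contradicts Lemma 3. ∎

*Proof of Proposition 3.* If $\tau$ is not $e$-pending, let $D_{\tau,e}$ be the piece from Lemma 5. Otherwise, take the piece from Lemma 4 and substitute pieces from Lemma 5 for all its stubs. The result is $\ell$-deep, $\ell$-sound, and fulfils $e$. It has $2^{O(\ell)}$ edges if $W$ is viable, and $\ell^{O(1)}$ edges if $W$ is thin. Apply Lemma 6. ∎

## 7 Extracting Certificates

**Proposition 4.** *There is a constant $C$ such that the following holds for every $\ell$-free realization with $n$ vertices. If $\ell\geq C$, there is a complete viable set. If $\ell\geq C(1+\log n)$, there is a complete thin set.*

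Fix such a realization $G$. Let $H$ have vertices $(x,\lambda)$, for $x$ in $G$ and *levels* $0\leq\lambda\leq\ell$. For each edge from $x$ to $y$ in $G$ and each $\lambda\geq1$, it has an edge from $(x,\lambda)$ to $(y,\lambda-1)$. Paths in $H$ have length at most $\ell$ and project to $G$, so no member of $P$ matches in $H$ at all.

Let $H_v$ be the part of $H$ reachable from $v$. Given a set $M$ of vertices to be marked, let $\mathsf{tp}_M(v)$ consist of the label of $v$, the bit saying whether $v\in M$, and all patterns matching at $v$ in $H_v$. Its bouquet matches at $v$ in $H_v$, so it is a type. For the same reason, the types of a vertex of positive level and of its successors form a transition.

Write $\mathsf{tp}(v)$ for $\mathsf{tp}_\emptyset(v)$. Then $\mathsf{tp}_M(v)^\circ=\mathsf{tp}(v)$, and $\mathsf{tp}(x,\lambda)$ grows with $\lambda$. For $\mu\leq\ell$, put
$$W_\mu=\{\mathsf{tp}(x,\lambda)\mid x\text{ in }G,\ \mu\leq\lambda\leq\ell\}.$$
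These sets are complete, and they shrink as $\mu$ grows.

**Lemma 7.** *If $\mu+2T^2\leq\ell$ and $W_\mu=W_{\mu+2T^2}$, then $W_\mu$ is viable.*

*Proof.* Every type in $W_\mu$ occurs at a level at least $\mu+2T^2$, which gives (V1). For (V2), let $x_0,\dots,x_d$ be a maximal path of $e$-designated edges in $G$. For $i<d$, let the letter $a_i$ consist of the label of $x_i$ and the types of its other successors *at level $\mu$*. Successors in transitions may be made smaller, so for every $\lambda>\mu$,
$$\mathsf{tp}(x_i,\lambda)\xrightarrow{a_i}\mathsf{tp}(x_{i+1},\lambda-1).$$

We show, by downward induction on $i$, that $\mathsf{tp}(x_i,\lambda)$ reaches a type that is not $e$-pending whenever $\lambda\geq\mu+T^2$. If $d-i\leq T^2$, steps suffice. Otherwise, consider the pairs
$$\big(\mathsf{tp}(x_{i+j},\lambda-j),\ \mathsf{tp}(x_{i+j},\ell-j)\big),\qquad 0\leq j\leq T^2.$$
Two of them coincide, say for $j<j'$. Both components then loop on the same nonempty word. We can therefore take $j'$ steps and jump to $\mathsf{tp}(x_{i+j'},\ell-j')$. Since $\ell-j'\geq\mu+T^2$, the induction hypothesis applies. ∎

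The next lemma is the only place where the size of $G$ matters. Let $\kappa=k^T$ and $t=T(\lfloor\kappa\ln n\rfloor+1)$.

**Lemma 8.** *If $\mu+Tt\leq\ell$, then $W_{\mu+Tt}\subseteq\mathsf{thin}(W_\mu)$.*

*Proof.* Let $Z=\mathsf{thin}(W_\mu)$. Call a vertex $v$ of $H$ *bad* if its level is at least $\mu$ and $\mathsf{tp}(v)\notin Z$. A *bad path* is a path of bad vertices and non-switching edges. By (R1), a bad path ending above level $\mu$ can be extended.

Suppose that some vertex $v$ of level at least $\mu+Tt$ is bad, and let $r$ be its role. All bad paths from $v$ use only role $r$. Write $\pi(w)$ for $\pi(\mathsf{tp}(w))$. Along a bad path this set can only shrink, because long $r$-edges leaving the root of a pattern can be prolonged backwards.

*Stabilizing $\pi$.* As long as some bad path of length $t$ leads from $v$ to a vertex $z$ with $\pi(z)\neq\pi(v)$, replace $v$ by $z$. This happens at most $T-1$ times. So we may assume that $v$ has level at least $\mu+t$, and that $\pi$ is constant on all bad paths of length $t$ from $v$.

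*Finding a merge.* For a bad vertex $y$ of level at least $\mu+T$, let $S(y)$ be the set of endpoints of bad paths of length $T$ from $y$. Then $1\leq|S(y)|\leq\kappa$. Start at $v$ and perform $t/T$ rounds, each moving from the current vertex $y$ to a uniformly random member of $S(y)$. The walk ends in a level with $n$ vertices, so it ends at some particular vertex $z$ with probability at least $1/n$.

We claim that some round can start at a vertex $y$ such that *every* member of $S(y)$ has a bad path to $z$. Otherwise, in each round, whatever happened before, the walk moves with probability at least $1/\kappa$ to a vertex from which it cannot end at $z$. It then ends at $z$ with probability at most $(1-1/\kappa)^{t/T}<1/n$, a contradiction. Fix such a vertex $y$. It lies on a bad path of length $t$ from $v$ to $z$, so $\pi(y)=\pi(z)$.

*Applying (R2).* Let $M$ be the set of endpoints of bad paths of length at most $T$ from $y$. Each such path extends to length $T$, so every vertex of $M$ has an $r$-path to $z$.

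Let $\tau=\mathsf{tp}_M(y)$. The bouquet $[\tau]$ matches at $y$ in $H_y$, with marked vertices going to $M$. All patterns of $\pi(\tau)=\pi(z)$ match at $z$ in $H_z\subseteq H_y$. Hence $\tau^\sharp$ matches at $y$ in $H_y$. Composing matches, we see that $\tau$ is absorbing.

For $j\leq T$, let $X_j$ be the set of types $\mathsf{tp}_M(w)$ of endpoints $w$ of bad paths of length at most $j$ from $y$. These sets grow with $j$, so $X_j=X_{j+1}$ for some $j<T$. Take a type in $X_j$, a vertex $w$ witnessing it, and the transition at $w$. A bad successor of $w$ at a non-switching port has its type in $X_{j+1}=X_j$. Every other successor is settled. So (R2) applies to $X_j$ and $\tau$, and gives $\mathsf{tp}(y)=\tau^\circ\in Z$. This contradicts the badness of $y$. ∎

*Proof of Proposition 4.* If $\ell\geq Tg$, then two consecutive sets in the chain $W_0\supseteq W_g\supseteq\dots\supseteq W_{Tg}$ are equal. For $g=2T^2$, this set is viable by Lemma 7. For $g=2T^2+Tt=O(1+\log n)$, it is thin by Lemmas 7 and 8. ∎

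## 8 Realizing the Rates

We now prove Theorem 3. In all examples the ABox is one assertion over an otherwise unused concept name.

**Polynomial rates.** Let the TBox consist of $\top\sqsubseteq\exists r_i.\top$ for $1\leq i\leq k$. Let $q_i$ ask for elements $x,y$ joined both by a path in $r_ir_i^*r_{i+1}^*\cdots r_k^*$ and by a path in $r_{i+1}^*\cdots r_k^*$. Let $Q$ be the union of the $q_i$.

In a model of size $n<(\ell+1)^k$, fix successor functions and an element. Two different words $r_1^{j_1}\cdots r_k^{j_k}$ with exponents at most $\ell$ lead from this element to the same place. The first exponent in which they differ gives an $\ell$-match of some $q_i$. Conversely, take $\mathbb Z_{\ell+2}^k$ with $r_i$ incrementing coordinate $i$. There is no $\ell$-match of $q_i$, because its first path changes coordinate $i$ and its second does not. The rate is $\Theta(n^{1/k})$.

**The logarithmic rate.** Take $\top\sqsubseteq\exists r.A_0\sqcap\exists r.A_1$ and the existential closure of
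$$\Diamond(x,y)=\exists x_0,x_1\ \textstyle\bigwedge_{i=0,1}\big(r(x,x_i)\wedge A_i(x_i)\wedge r^*(x_i,y)\big).$$
In a model of size $n$, fix for each element $v$ successors $v0$ in $A_0$ and $v1$ in $A_1$. Let $L=\lfloor\log_2n\rfloor+1$. Two different binary words of length $L$ lead from $v$ to the same element, which we call $y(v)$. Their first difference gives an $L$-match of $\Diamond(x,y(v))$ for some $x$.

Conversely, take $\mathbb Z_{d+1}\times\{0,1\}^d$. Each of the two edges leaving an element increments the counter and shifts a bit into the word, and $A_i$ holds if the last bit is $i$. Two paths of length at most $d$ with the same endpoints have the same length and spell the same word. So the stretch is at least $d$, and the rate is $\Theta(\log n)$.

**An intermediate rate.** Add $\top\sqsubseteq\exists s.\top$ to the last TBox, and take the query
$$\Diamond(x,y)\wedge r(y,y_0)\wedge s(y,y_1)\wedge(r\cup s)^*(y_0,z)\wedge(r\cup s)^*(y_1,z).$$

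For the upper bound, also fix an $s$-successor $vs$ of each element $v$. For $0\leq j<L$, let $v[j]=y(v)0^js$. This element is reachable from $v$ in at most $2L$ steps. Let $t$ be least with $L^t>n$. Two different sequences of $t$ moves $v\mapsto v[j]$ lead from a common starting point to the same element $z$. Suppose that they first differ at $v$, with choices $j<j'$, and let $y=y(v)0^j$. Then $\Diamond(x,y)$ has a $2L$-match for some $x$, and both $y0$ and $ys$ reach $z$ in at most $2Lt$ steps. The stretch is thus at most $2Lt=O(\log^2n/\log\log n)$.

For the lower bound, fix $d$ and $\ell$. Consider triples $(c,u,h)$ with $c\in\mathbb Z_{\ell+2}$, $u\in\{0,1\}^{\leq d}$, and $h\in\{0,1\}^{\ell+1}$. Let $A_i$ hold if $u$ ends with $i$. Every edge increments $c$ and shifts one bit into $h$.

- The two $r$-edges append $0$ or $1$ to $u$, keeping at most its last $d$ bits. They shift $0$ into $h$.
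- The $s$-edge empties $u$. It shifts $1$ into $h$ if $u$ had length $d$, and $0$ otherwise.

Keep only the triples reachable from $(0,\varepsilon,0^{\ell+1})$. In these, any two ones in $h$ are separated by at least $d$ zeros. So the model has at most
$$(\ell+2)\cdot2^{d+1}\cdot(d+1)^{\lceil(\ell+1)/d\rceil}$$
elements, which is $2^{O(d)}$ for $\ell=\lfloor d^2/\log d\rfloor$.

Suppose that the query has an $\ell$-match. By the counter, the two paths from $x$ to $y$ have equal length. They start with different bits, so they are longer than $d$, and the word $u$ at $y$ has length $d$. The two paths from $y$ to $z$ also have equal length, at most $\ell+1$. Their first edges shift different bits into $h$, and these bits occupy the same position at $z$. This is a contradiction, so the rate is $\Theta(\log^2n/\log\log n)$. ∎

The same proof applies to the $\mathcal{CQ}^+$ obtained by replacing $r\cup s$ with a fresh role name that is declared to include both $r$ and $s$. Hence Theorem 1 also fails for $\mathcal{ALC}$ with role inclusions.

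## 9 Wrapping Up

*Proof of Theorem 1.* Consider the finite family of instances from Proposition 1, and write $f$ for $f_{\mathcal K,Q}$.

If no instance has a complete viable set, then by Proposition 4 there are no $\ell$-free realizations for large $\ell$. By Proposition 1, $f$ is bounded.

Suppose that some instance has a complete viable set, but none has a complete thin set. Propositions 3 and 1 give counter-models for $Q^{(\ell)}$ of size $2^{O(\ell)}$, so $f(n)=\Omega(\log n)$. Propositions 4 and 1 give $f(n)=O(\log n)$.

If some instance has a complete thin set, there are counter-models for $Q^{(\ell)}$ of size $\ell^{O(1)}$. Thus $f(n)\geq n^\varepsilon$ for some $\varepsilon>0$ and all large $n$. Finite entailment gives $f(n)<n$. ∎

*Proof of Theorem 2.* By Propositions 1 and 2, the case distinction above can be made in doubly exponential time.

For hardness, we use the fact that finite entailment of plain conjunctive queries is 2ExpTime-hard for $\mathcal{ALCI}$ and for $\mathcal{ALCO}$ (Lutz 2008; Ngo, Ortiz, and Šimkus 2016; for finite models, see Gogacz, Ibáñez-García, and Murlak 2018). Given such a pair $(\mathcal K,q)$, take the logarithmic or the linear example $(\mathcal K_0,Q_0)$ from Section 8, over a disjoint vocabulary. Relativize each pair to its own fresh concept name. Let $\mathcal K'$ be the union of the two KBs and $Q'$ the union of the two queries. Then $\mathcal K'\models_{\mathsf{fin}}Q'$.

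If $\mathcal K\models_{\mathsf{fin}}q$, then $f_{\mathcal K',Q'}$ is zero. Otherwise, let $c$ be the size of a finite counter-model for $(\mathcal K,q)$. Taking disjoint unions with this counter-model gives, for $n>c$,
$$f_{\mathcal K_0,Q_0}(n-c)\leq f_{\mathcal K',Q'}(n)\leq f_{\mathcal K_0,Q_0}(n).$$
Since 2ExpTime is closed under complement, each of the three cases is hard. ∎

## 10 Outlook

We have classified how far one must search in a finite model for a match of a finitely entailed $\mathcal{UCQ}^+$, over $\mathcal{ALCOI}^+$ and $\mathcal{ALCOQ}^+_\exists$. The classification has the same complexity as finite entailment itself.

Three questions remain. First, our proof does not cover number restrictions over closures of roles. At-most restrictions of this kind force distant branches to share elements, and our types do not record such sharing. Second, in the polynomial case we do not know whether $\log f_{\mathcal K,Q}(n)/\log n$ always converges, or whether its limit can be computed. Third, Theorem 3 shows that regular path queries have more growth rates than $\mathcal{UCQ}^+$s, and these rates are still to be classified.
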